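\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\OPT}{\mathit{OPT}}

\title{\textbf{Short Proofs for the Multiple Drone-Delivery Scheduling Problem (MDSP)}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Multiple Drone-Delivery Scheduling Problem (MDSP), $m$ drones with equal batteries must earn as much as possible from $n$ delivery jobs with fixed time intervals. \citet{anupam23} gave an $O(n^2)$-time algorithm with approximation factor $\frac{m}{2m+\Delta}$ when each job conflicts with at most $\Delta$ others. This is at least $\frac13$ if $\Delta\le m$. We give a short proof of the same guarantee, in the same running time, using plain First Fit: place the jobs in order of reward per unit cost, each on the first drone that can take it, and keep the best $m$ drones. With one extra step, the proof gives the factor $\frac{m}{2m+\omega-1}$ when at most $\omega$ jobs are in progress at once. We also reprove their polynomial-time exact result for unit costs and constant $m$ by a single longest-path computation, which lowers the time bound from $O(n^{4m})$ to $O(n^{2m+1})$.
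\end{abstract}

\section{Introduction}

A truck on a fixed route can act as a moving base for drones that carry parcels to customers. A drone handles one parcel at a time and has a limited battery, so the operator has to choose which deliveries to make. \citet{sorbelli22} formalized this choice as MDSP, showed that it is NP-hard, and proposed greedy heuristics.

\citet{jana22} then obtained a $\frac14$-approximation for instances in which no job conflicts with more than $m$ others. The main theorem of \citet[Theorem 5]{anupam23} raises the factor to $\frac13$ under the same condition. Both algorithms take $O(n^2)$ time, and both overload drones on purpose and repair them afterwards. Larger factors are available with heavier tools: the linear programming framework of \citet{fleischer11}, applied to the single-drone approximation scheme of \citet{jana22}, gives $1-\frac1e-\epsilon$ in polynomial time. The problem is also treated in the journal articles of \citet{sorbelli22j} and \citet{jana24}, whose full texts we have not compared with this paper.

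Here we show that overloading and repair are unnecessary. First Fit achieves the full guarantee of \citet{anupam23}, and its analysis consists of a pigeonhole observation, one inequality and an average. These ingredients come from bin packing and knapsack problems, and we credit them where they appear. The closest precedent is the work of \citet{jana23} on the different problem of serving all jobs with few drones. No proof below relies on a cited result.

Section~\ref{sec:def} fixes the notation. Section~\ref{sec:approx} recalls the earlier algorithm and gives the new proof. Section~\ref{sec:unit} treats unit costs with a constant number of drones, and Section~\ref{sec:conc} concludes.

\section{Problem Definition}
\label{sec:def}

There are $m\ge1$ drones, each with battery budget $B$, and $n\ge1$ jobs. Job $j$ has a reward $p_j\ge0$, a cost $c_j\ge0$ and a nonempty time interval $I_j=(t_j^L,t_j^R)$, running from launch to rendezvous. We assume $c_j\le B$, since a costlier job can never be served. For a set $S$ of jobs, write
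\[
\cP(S)=\sum_{j\in S}p_j, \qquad \cW(S)=\sum_{j\in S}c_j .
\]
Two jobs \emph{conflict} if their intervals meet. A set $S$ is a \emph{valid assignment} if no two of its jobs conflict and $\cW(S)\le B$. A \emph{solution} consists of $m$ disjoint valid assignments, possibly empty, and $\OPT$ is the largest total reward of a solution. The \emph{density} of job $j$ is $p_j/c_j$, taken to be $+\infty$ if $c_j=0$. Running times count arithmetic operations and comparisons.

We use two measures of overlap:
\begin{itemize}
\item $\Delta$ is the largest number of other jobs with which one job conflicts;
\item $\omega$ is the largest number of jobs in progress at one instant, so $\omega\le\Delta+1$.
\end{itemize}
The algorithm and proof of \citet{anupam23} use the first measure, while their problem description and conclusion are worded in terms of the second. Theorems~\ref{thm:main} and~\ref{thm:omega} cover both readings.

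\section{Approximation Algorithms for MDSP}
\label{sec:approx}

\subsection{The Greedy Algorithm of \citet{anupam23}}
\label{sec:old}

The earlier algorithm computes $\Delta$ and starts with $m+\Delta$ drones. In order of density, it gives each job to a drone that is not yet over budget and holds no conflicting job, even if the job takes that drone over budget. It stops when $m$ drones are over budget or the jobs run out. Using $m$ reserve drones, it then splits each overloaded assignment into its last job and the remainder, and returns the best $m$ assignments.

\subsection{A First Fit Algorithm for MDSP}

\subsubsection{Algorithm Description}

Algorithm~\ref{alg:ff} has no stopping rule and no repair phase, and it does not need to know $\Delta$. In essence it is the \emph{MR-M} heuristic of \citet{sorbelli22}, continued beyond $m$ drones. The pattern of sorting by density, applying First Fit and keeping the best bins is also known from knapsack problems without conflicts; see, for example, \citet{cohen23}.

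\begin{algorithm}[ht]
\caption{FirstFitMDSP}
\label{alg:ff}
\begin{algorithmic}[1]
\State Start with an unlimited list of empty drones $S_1,S_2,\dots$
\State In nonincreasing order of density, add each job $j$ to the first $S_i$ for which $S_i\cup\{j\}$ is valid
\State Return the $m$ drones of largest reward
\end{algorithmic}
\end{algorithm}

\subsubsection{Runtime and Feasibility}

The assignments are disjoint and valid throughout. An empty drone accepts any job, so every job is placed, and the nonempty drones always form an initial part of the list. To place a job, we compare it at most once with each earlier job and check at most $n$ stored costs. The total time is $O(n^2)$.

\subsubsection{Approximation Factor}

\begin{lemma}
\label{lem:pair}
At any stage of Algorithm~\ref{alg:ff}, among any $\Delta+2$ nonempty drones there are two whose combined cost exceeds $B$.
\end{lemma}

\begin{proof}
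Take a job $j$ on the last of these drones. The other $\Delta+1$ all refused $j$, and at most $\Delta$ of them hold a job that conflicts with $j$. So one refused because its cost plus $c_j$ exceeded $B$, and its cost has not decreased since.
\end{proof}

\begin{theorem}
\label{thm:main}
In $O(n^2)$ time, Algorithm~\ref{alg:ff} finds a solution of reward at least $\frac{m}{2m+\Delta}\OPT$. In particular, it is a $\frac13$-approximation algorithm when $\Delta\le m$.
\end{theorem}

\begin{proof}
Put $N=2m+\Delta$. The best $m$ of $S_1,\dots,S_N$ earn at least an $m/N$ share of their total reward, so it suffices to show that this total is at least $\OPT$. That is clear if $S_N$ stays empty, since these drones then hold every job.

Otherwise, pause just after $S_N$ receives its first job, and let $A$ be the set of jobs placed so far. They occupy exactly the drones $S_1,\dots,S_N$. By Lemma~\ref{lem:pair}, we can keep setting aside two drones of combined cost above $B$ until only $\Delta$ remain. This gives $m$ disjoint pairs, so $\cW(A)>mB$.

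Let $d\ge0$ be the smallest density in $A$, which is finite because $\cW(A)>0$. By the order of placement, $p_j-dc_j$ is nonnegative for $j\in A$ and nonpositive for $j\notin A$. Hence $A$ maximizes $\cP-d\,\cW$ over all sets of jobs. The set $T$ of jobs in an optimal solution has $\cW(T)\le mB$, so
\begin{equation}
\label{eq:dantzig}
\cP(A)-\cP(T)\;\ge\; d\,\bigl(\cW(A)-\cW(T)\bigr)\;\ge\;0 .
\end{equation}
Thus $S_1,\dots,S_N$ already earn at least $\OPT$ at the pause.
\end{proof}

Inequality~\eqref{eq:dantzig} is the greedy knapsack bound of \citet{dantzig57}. It replaces the proof by contradiction in \citet[Theorem 2]{anupam23}, while the averaging step is the one used there and by \citet{jana22}. The pigeonhole step in Lemma~\ref{lem:pair} occurs in the proof of \citet[Lemma 4.1]{jana23}, which concludes that all but $\Delta+1$ of the drones in use are at least half full. That conclusion would give $N=2m+\Delta+1$ and miss $\frac13$ at $\Delta=m$. Counting in pairs, a standard device in bin packing, saves the extra drone.

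\subsection{Two Further Uses of the Proof}

First, inequality~\eqref{eq:dantzig} also certifies the algorithm of Section~\ref{sec:old} itself. As its authors argue, it can always place the next job: until it stops, at least $\Delta+1$ drones are within budget, and at most $\Delta$ of them hold a conflicting job. The placed jobs form an initial segment $A$ of the density order, which contains every job or has $\cW(A)>mB$. So $\cP(A)\ge\OPT$, trivially or by~\eqref{eq:dantzig}. After splitting, $A$ is partitioned into at most $2m+\Delta$ valid assignments, and the best $m$ earn at least $\frac{m}{2m+\Delta}\OPT$.

Second, $\Delta$ can be replaced by $\omega-1$, which may be far smaller. We only need to color the jobs before packing them, as in \citet{jansen97} and \citet[Section 4.2]{jana23}.

\begin{theorem}
\label{thm:omega}
A solution of reward at least $\frac{m}{2m+\omega-1}\OPT$ can be found in $O(n^2)$ time. This is a $\frac13$-approximation when $\omega\le m+1$.
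\end{theorem}

\begin{proof}
In order of launch, give each job $j$ the smallest color not held by an earlier conflicting job. Those jobs and $j$ are all in progress just after $t_j^L$, so at most $\omega$ colors are used. This takes $O(n^2)$ time.

Now run Algorithm~\ref{alg:ff} with the added rule that a drone may hold only one color. Among any $\omega+1$ nonempty drones, two have the same color. A job on the later one was refused by the earlier one, and only the battery can have been the reason. So Lemma~\ref{lem:pair} holds with $\omega-1$ in place of $\Delta$, and the proof of Theorem~\ref{thm:main} applies with the same replacement.
\end{proof}

\section{An Exact Algorithm for Unit Costs and Constant $m$}
\label{sec:unit}

\citet[Theorem 6]{anupam23} solve the unit-cost case in $O(n^{4m})$ time for constant $m$. Their dynamic program records a finishing time and a job count for each drone. It adds jobs with a common finishing time together, which calls for a search over subsets and a supporting lemma. We keep essentially the same information but decide one job at a time, in the manner of \citet{arkin87}.

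\begin{theorem}
If every job has cost $1$ and $m$ is constant, then MDSP can be solved exactly in $O(n^{2m+1})$ time.
\end{theorem}

\begin{proof}
Number the jobs in order of launch, breaking ties arbitrarily, and put $t_0^R=-\infty$. A set of jobs listed in this order is free of conflicts exactly when each one ends no later than the next one starts.

Form a directed graph on the tuples $(j;\ell_1,\dots,\ell_m;w_1,\dots,w_m)\in\{0,\dots,n\}^{2m+1}$. A tuple records that jobs $1,\dots,j$ have been decided and that drone $i$ holds $w_i$ of them, the last being $\ell_i$ (or $0$ if there is none). A node with $j<n$ has the following arcs, each of which increases $j$ by one:
\begin{itemize}
\item \emph{Skip job $j+1$.} This arc has weight $0$ and changes nothing else.
\item \emph{Give job $j+1$ to drone $i$.} This arc exists if $t^R_{\ell_i}\le t^L_{j+1}$ and $w_i+1\le\min(B,n)$. It has weight $p_{j+1}$ and replaces $(\ell_i,w_i)$ by $(j+1,w_i+1)$.
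\end{itemize}
The two tests enforce exactly the conflict and battery constraints. So the paths of $n$ arcs from the all-zero node correspond to the solutions, with weight equal to reward. The graph has $O(n^{2m+1})$ nodes and arcs, and one pass in increasing order of $j$ finds a heaviest such path.
\end{proof}

\section{Conclusion}
\label{sec:conc}

First Fit in density order earns at least as much on its first $2m+\Delta$ drones as any solution earns on $m$. This fact gives the $O(n^2)$-time $\frac13$-approximation for $\Delta\le m$, and a preliminary coloring extends it to $\omega\le m+1$. For unit costs and constant $m$, one longest-path computation finds an optimal solution.

Our approximation proof uses only one property of the optimal solution, namely that it costs at most $mB$. It would be interesting to know whether using its freedom from conflicts leads to an equally short proof of a constant factor with no restriction on overlap.

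\begin{thebibliography}{99}

\bibitem[Anupam et~al.(2023)]{anupam23}
Anupam, S., Lu, N., and Sragow, J. (2023).
\newblock Algorithms for multiple drone-delivery scheduling problem (MDSP).
\newblock arXiv:2306.10368.

\bibitem[Arkin and Silverberg(1987)]{arkin87}
Arkin, E.~M. and Silverberg, E.~B. (1987).
\newblock Scheduling jobs with fixed start and end times.
\newblock {\em Discrete Applied Mathematics}, 18(1):1--8.

\bibitem[Betti~Sorbelli et~al.(2022a)]{sorbelli22}
Betti~Sorbelli, F., Cor\`{o}, F., Das, S.~K., Palazzetti, L., and Pinotti, C.~M. (2022a).
\newblock Greedy algorithms for scheduling package delivery with multiple drones.
\newblock In {\em Proceedings of ICDCN 2022}, pages 31--39.

\bibitem[Betti~Sorbelli et~al.(2022b)]{sorbelli22j}
Betti~Sorbelli, F., Cor\`{o}, F., Das, S.~K., Palazzetti, L., and Pinotti, C.~M. (2022b).
\newblock On the scheduling of conflictual deliveries in a last-mile delivery scenario with truck-carried drones.
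\newblock {\em Pervasive and Mobile Computing}.

\bibitem[Cohen et~al.(2023)]{cohen23}
Cohen, T., Kulik, A., and Shachnai, H. (2023).
\newblock Improved approximation for two-dimensional vector multiple knapsack.
\newblock arXiv:2307.02137.

\bibitem[Dantzig(1957)]{dantzig57}
Dantzig, G.~B. (1957).
\newblock Discrete-variable extremum problems.
\newblock {\em Operations Research}, 5(2):266--288.

\bibitem[Fleischer et~al.(2011)]{fleischer11}
Fleischer, L., Goemans, M.~X., Mirrokni, V.~S., and Sviridenko, M. (2011).
\newblock Tight approximation algorithms for maximum separable assignment problems.
\newblock {\em Mathematics of Operations Research}, 36(3):416--431.

\bibitem[Jana and Mandal(2022)]{jana22}
Jana, S. and Mandal, P.~S. (2022).
\newblock Approximation algorithms for drone delivery scheduling problem.
\newblock arXiv:2211.06636.

\bibitem[Jana and Mandal(2023)]{jana23}
Jana, S. and Mandal, P.~S. (2023).
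\newblock Approximation algorithms for drone delivery packing problem.
\newblock In {\em Proceedings of ICDCN 2023}. arXiv:2208.14304.

\bibitem[Jana and Mandal(2024)]{jana24}
Jana, S. and Mandal, P.~S. (2024).
\newblock Approximation algorithms for drone delivery scheduling with a fixed number of drones.
\newblock {\em Theoretical Computer Science}.

\bibitem[Jansen and \"{O}hring(1997)]{jansen97}
Jansen, K. and \"{O}hring, S. (1997).
\newblock Approximation algorithms for time constrained scheduling.
\newblock {\em Information and Computation}, 132(2):85--108.

\end{thebibliography}

\end{document}
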